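\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\rng}{\mathrm{ring}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Whales Cannot Read Everything: The Limits of Decentralized Content Curation for Every Stake Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Blockchain curation platforms weigh votes by stake, but a rich user has no more time to read than a poor one. We determine what any post-voting system can achieve under this constraint. There are $M$ posts and $R$ rounds, each player reads at most $k\le cM/\ln M$ posts for a small constant $c$, and a voting ring, fixed in advance, holds at most a fraction $\alpha$ of the stake. We consider every stake distribution and every symmetric convex model of how independent opinions relate to quality. Up to universal constants, the least error with which the best post can be found is the value of an explicit convex minimization over vote weights. Weighted votes by publicly drawn juries attain this value, and no protocol beats it, even with a trusted party.

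Two cases have closed forms. Let $m$ be $M/k$ times the $R$-fold logarithm of $M$. For the coin-weighted score of arbitrary opinions, the optimal error is of the order of $\alpha$, plus the stake of the $m$ richest players, plus a sampling term. This extends tightly to the first $t$ positions. When opinions are noisy signals of a common quality, capping the stake of each account is optimal up to constants. In that case a ring that matches the stake outside the $m$ richest accounts forces constant error on every system, however large the honest majority.
\end{abstract}

\section{Introduction}

A platform that hosts user-generated content has to decide what goes on its front page. On a permissionless blockchain there is no moderator and accounts are cheap, so the decision is commonly taken by a vote in which each coin counts once. Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos~\cite{steem} formalized such \emph{post-voting systems} and analyzed Steemit. They proved that it sorts posts correctly when all stakes are equal and every player has time to vote on every post at full power, and that otherwise it can misplace even the top post. Their simulations show further damage from voting rings. They describe the correct design of such systems as unsolved.

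An analysis of one mechanism does not tell us which of its failures a better design could avoid. There is one obstacle that every design faces: attention does not grow with stake. A ``whale'' who owns a tenth of the coins reads no more than anybody else, so her opinion on most posts is missing. The usual way to scale a proof-of-stake vote is to sample a committee in proportion to stake, but that would ask her to judge at least a tenth of all posts. The work has to go to small accounts, and these are the accounts that an attacker can afford.

\medskip\noindent\textbf{Our Contributions.}
We quantify this conflict over all post-voting systems. There are $N$ players with arbitrary stakes, $M$ posts and $R$ rounds. Each player reads at most $k\le cM/\ln M$ posts, where $c>0$ is a universal constant. An unknown set of accounts with total stake at most $\alpha$, fixed before the execution, behaves arbitrarily. The error of a system is the largest loss of ideal score in any of the first $t$ positions. Posts, rounds and attention enter our bounds through one number,
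\[
 m_t=\Big\lceil \frac Mk\big(\log^{(R)}M+\ln t\big)\Big\rceil ,
\]
where $\log^{(R)}$ is the $R$-fold logarithm, truncated below at $1$.

\begin{itemize}
\item[i)] \emph{Weighted voting is optimal} (Theorem~\ref{thm:main}). Suppose that players' opinions are independent and that the possible pairs of expected opinions and ideal score form a symmetric convex set. For $t=1$ the optimal error is, up to universal constants, the minimum over vote weights $\lambda$ of
\[
 (\text{bias of }\lambda)+(\text{weight that a ring can buy})+\sqrt{m_1}\,\|\lambda\|_2 .
\]
A simple system with public coins attains it. The lower bound covers protocols with audits, reputation, secret juries or trusted parties. For general $t$ the bounds differ by a factor $O(\sqrt{1+\ln t})$.

\item[ii)] \emph{The limit of coin voting} (Theorem~\ref{thm:arbitrary}). For arbitrary fixed likabilities, as in~\cite{steem}, and any weighted ideal score, we find the optimal error up to universal constants for all $t$. For the coin-weighted score with stakes $w_1\ge w_2\ge\cdots$ it is
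\[
 \Theta\Big(\alpha+\sum_{i\le m_t}w_i+\Big(m_t\sum_{i>m_t}w_i^2\Big)^{1/2}\Big).
\]
Up to a constant factor, no system does better than one that ignores the $m_t$ richest players.

\item[iii)] \emph{Security comes from the small holders} (Theorem~\ref{thm:common}). When likabilities are independent noisy signals of a common quality, the optimal error for $t=1$ is
\[
 \Theta\Big(\min\Big\{1,\ \min_{n\le N}\Big(\sqrt{\frac{m_1}{n}}+\frac{\alpha}{\sum_{i\ge n}w_i}\Big)\Big\}\Big).
\]
It is attained by capping the stake of each account, although a ring can evade a cap by splitting its coins. Under a steep power law of stake, a ring with a vanishing fraction of the coins forces constant error on every system.
\end{itemize}

\section{Related Work}

Our model builds on that of~\cite{steem}, from which we take likabilities, stake, rounds, limited attention and $t$-convergence. Models in which each post has one underlying quality appear in~\cite{ghosh,askalidis}. To our knowledge, no earlier work bounds the performance of all post-voting systems as a function of the stake distribution.

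With interchangeable honest voters, curation becomes best-arm identification. Elimination algorithms and matching lower bounds are classical~\cite{evendar,mannor}, as is the cost $\ln t$ of selecting $t$ arms~\cite{kalyan}. Agarwal, Agarwal, Assadi and Khanna~\cite{agarwal} discovered the iterated-logarithm trade-off between rounds and samples; see also~\cite{jin}. Our elimination schedule follows theirs. In that literature all samples of an arm are alike. Here each voter has her own relevance, price and budget, and gives only one opinion per post. Our lower bound handles such voters with a constant independent of $R$, whereas that of~\cite{agarwal} loses a factor polynomial in $R$. Our upper bound keeps the influence of the ring from adding up over rounds.

The near-optimality of linear estimators over convex sets, and its proof through a modulus of continuity, are due to Donoho~\cite{donoho} and his predecessors; see also~\cite{juditsky}. Theorem~\ref{thm:main} is a result of this kind for adaptive selection by budgeted and corruptible voters. Cancelling a signal by random contamination goes back to Huber~\cite{huber}, and Chaudhuri, Li and Courtade~\cite{chaudhuri} study estimation with unequal contamination rates. We use the Horvitz--Thompson estimator~\cite{horvitz}. The last two terms in ii) are Holmstedt's formula for the $K$-functional between $\ell_1$ and $\ell_2$~\cite{holmstedt}, known from the tails of Rademacher sums~\cite{montgomery}.

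In proof-of-stake consensus, Ga\v{z}i, Kiayias and Russell~\cite{fait} improve committee selection by seating large holders deterministically. Limited attention rules this out in our setting. Strnad~\cite{strnad} studies how token voting departs from statistically optimal weights. Truncated weights have been used against Byzantine clients in federated learning~\cite{portnoy}. Bennett et al.~\cite{bennett} show that splitting wallets restores linear power under concave voting rules. Our ring may split its stake freely, and a cap is nevertheless optimal.

Steinhardt, Valiant and Charikar~\cite{svc} tolerate a dishonest majority of raters with the help of a few trusted ratings, and Christiano~\cite{christiano} tolerates one in online prediction. Their guarantees are averages over many items or decisions. A front page depends on individual posts, and the ring in our lower bound lies about only one.

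\section{Model}

We use the following notation.
\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and $\ip{\cdot}{\cdot}$ is the standard inner product.
\item $\log^{(0)}M=M$ and $\log^{(r+1)}M=\max\{1,\ln\log^{(r)}M\}$.
\item Player $i\in[N]$ has public stake $w_i>0$, with $\sum_i w_i=1$, and $\alpha\in[0,1]$.
\item $M,k,R,t$ are positive integers with $M\ge200$, $k\le M/\ln M$ and $t\le M$. The number $m_t$ is as in the introduction.
\end{itemize}
Constants, including those hidden in $\Theta(\cdot)$, are universal unless we say otherwise.

\subsection{Post list}

We rescale likabilities from $[0,1]$ to $[-1,1]$. An opinion model records what the designer knows about the relation between likabilities and quality.

\begin{definition}[Opinion Model, Post List]
An \emph{opinion model} is a nonempty compact convex set $\K\subseteq[-1,1]^N\times[-1,1]$ with $\K=-\K$. A \emph{post list} for $\K$ consists of pairs $(\theta_j,q_j)\in\K$ for $j\in[M]$ and a random matrix $x\in[-1,1]^{N\times M}$ with independent rows, whose $j$-th column has mean $\theta_j$. We call $x_{ij}$ the \emph{likability} of post $j$ for player $i$ and $q_j$ its \emph{ideal score}. The $s$-th largest ideal score is $q_{(s)}$.
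\end{definition}

\noindent The matrix may be deterministic. The model $q=\ip v\theta$ with unrestricted $\theta$ allows arbitrary tastes, and the model $\theta=(q,\dots,q)$ describes a common quality. Intermediate cases are also covered, such as groups whose members agree in expectation, or bounds on how far two players' expectations can differ.

\subsection{Post Voting System}

\begin{definition}[Post-Voting System]\label{def:system}
A \emph{post-voting system with $R$ rounds and attention $k$} is a randomized protocol between the players and a trusted functionality. In each round, every player reads posts one after another, without communicating. By reading post $j$, player $i$ learns $x_{ij}$. The protocol has no other access to the post list. Before and after each round the parties may communicate and compute without restriction. A player who follows the protocol reads at most $k$ posts in total. At the end the functionality outputs an ordering $\mathcal P$ of the posts.
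\end{definition}

\noindent The protocol may depend on $\K$, $w$, $\alpha$ and $t$. The Steemit system of~\cite{steem}, which reorders its list at the end of each round, has this form, with $k$ at most $R$ times the attention span.

\begin{definition}[Voting Ring]
A \emph{ring} is a set $A\subseteq[N]$ with $\sum_{i\in A}w_i\le\alpha$, fixed before the execution and unknown to the system. Its members know the whole post list, see all public messages and behave arbitrarily. They cannot predict future coins.
\end{definition}

\noindent A ring may contain any number of accounts, so Sybil attacks are included.

\begin{definition}[$(t,\varepsilon)$-convergence]
A system \emph{$(t,\varepsilon)$-converges} if, for every post list and every ring, with probability at least $9/10$,
\[
 q_{\mathcal P[s]}\ge q_{(s)}-\varepsilon\qquad\text{for all }s\in[t].
\]
$\Err_t(\K)$ is the infimum of the $\varepsilon$ for which some system with $R$ rounds and attention $k$ $(t,\varepsilon)$-converges.
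\end{definition}

\noindent For $\varepsilon=0$ the first $t$ positions must carry the $t$ highest scores in order. This is how $t$-convergence is used in the proofs of~\cite{steem}.

\subsection{The jury system}

Algorithm~\ref{alg:jury} takes a vector $\lambda\in\mathbb R^N$ of vote weights. In each round every remaining post is scored by a random jury, and only the leaders stay. The list shrinks quickly, so juries grow although the players read less and less. In addition, $t$ random survivors of each round receive a \emph{bye} to the last round. Without byes, the ring could replace the best remaining post by a slightly worse one in every round. All coins and votes are public.

\begin{algorithm}[ht]
\caption{$\textsc{Jury}(\lambda)$}\label{alg:jury}
\begin{algorithmic}[1]
\State $y_1\gets8+\log^{(R)}M+2\ln(10t)$; \ $Y\gets\max\{y_1,\ln M\}$
\State $y_{r+1}\gets\min\{Y,e^{y_r}\}$ for $r\ge1$; \ $\rho\gets$ the first $r$ with $y_r=Y$
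\State $z_r\gets2^{r-1}y_r/y_1$ and $n_r\gets\lceil M/z_r\rceil$ for $r\le\rho$
\State $\bar m\gets y_1M/k$; \ $\sigma\gets\sqrt{\bar m}\,\|\lambda\|_2$
\State $\lambda'_i\gets\lambda_i$ if $|\lambda_i|\le\sigma/\bar m$, and $\lambda'_i\gets0$ otherwise
\State Draw independent uniform $U_i\in[0,1)$ for $i\in[N]$
\State $k_{i,r}\gets\lfloor U_i+k(1-2^{-r})\rfloor-\lfloor U_i+k(1-2^{1-r})\rfloor$ \Comment{Reading quotas}
\State $L_1\gets[M]$
\For{$r=1$ to $\rho$}
 \If{$r=\rho$}
  \State Add all posts with a bye to $L_r$ and pad it to size $\min\{M,2n_r\}$
 \EndIf
 \State Show each player $i$ a fresh uniform subset of $L_r$ of size $\min\{k_{i,r},|L_r|\}$
 \State Collect votes in $[-1,1]$ \Comment{Honest vote: $x_{ij}$; missing vote: $0$}
 \State $p_r\gets\min\{1,k2^{-r}/|L_r|\}$
 \State $\mathrm{sc}_r(j)\gets p_r^{-1}\sum_{i\text{ shown }j}\lambda'_i\cdot(\text{vote of $i$ on $j$})$ for $j\in L_r$
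 \If{$r<\rho$}
  \State $L_{r+1}\gets$ the $n_{r+1}$ posts of $L_r$ with the highest $\mathrm{sc}_r$
  \State Give byes to a uniform $t$-subset of $L_{r+1}$
 \EndIf
\EndFor
\State \Return $L_\rho$ in decreasing order of $\mathrm{sc}_\rho$, followed by the other posts
\end{algorithmic}
\end{algorithm}

\begin{definition}[Cost of Weights]
For $\lambda\in\mathbb R^N$ and $m\ge1$ let
\begin{gather*}
 \bias(\lambda)=\max_{(\theta,q)\in\K}|q-\ip\lambda\theta|,\qquad
 \rng(\lambda)=\max_{\text{rings }A}\sum_{i\in A}|\lambda_i|,\\
 \Phi(m)=\min_{\lambda\in\mathbb R^N}\big\{\bias(\lambda)+\rng(\lambda)+\sqrt m\,\|\lambda\|_2\big\}.
\end{gather*}
\end{definition}

\begin{theorem}\label{thm:main}
There are universal constants $\gamma,C>0$ such that, for every opinion model, every stake vector, all $\alpha,R,t$, all $M\ge200$ and all $k\le M/\ln M$,
\[
 \gamma\,\Phi(m_1)\le\Err_t(\K)\le C\,\Phi(m_t).
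\]
The upper bound is attained by $\textsc{Jury}(\lambda)$ for a minimizing $\lambda$. In particular, $\Err_1(\K)=\Theta(\Phi(m_1))$.
\end{theorem}

\noindent\emph{Proof Sketch.} A typical jury errs by at most a constant times the cost of $\lambda$. If a top post is eliminated despite a typical jury, the byes of that round are almost as good, so the error does not accumulate. For the lower bound, duality gives a post of score at least $\Phi(m_1)$ whose expected likabilities split into two parts. After scaling, a random ring cancels the first part. The second has too small a Euclidean norm to be found in $R$ rounds. See Appendix~\ref{app:main} for the full proof.

\begin{remark}
Since $m_t\le\lceil1+\ln t\rceil m_1$, the two bounds differ by $O(\sqrt{1+\ln t})$. They stop improving once $R\ge\log^*M$. From then on the binding resource is attention.
\end{remark}

\section{Two Scenarios}

\subsection{Scenario A: Arbitrary likabilities}

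Fix weights $v_1\ge\dots\ge v_N\ge0$ that sum to $1$. Let $\Err_t^v$ be the optimal error when the post lists are all deterministic matrices $x$, with $q_j=\sum_iv_ix_{ij}$. Uniform $v$ gives the ideal score of~\cite{steem}, and $v=w$ gives the result of a complete coin vote.

\begin{theorem}\label{thm:arbitrary}
There is a universal constant $C_0$ such that, if $k\le M/(C_0\ln M)$, then for all $v,w,\alpha,R$ and $t$,
\[
 \Err^v_t=\Theta\Big(\rng(v)+\sum_{i\le m_t}v_i+\Big(m_t\sum_{i>m_t}v_i^2\Big)^{1/2}\Big).
\]
The upper bound is attained by $\textsc{Jury}(\lambda)$ with $\lambda_i=0$ for $i\le m_t$ and $\lambda_i=v_i$ otherwise.
\end{theorem}

\noindent The lower bound does not follow from Theorem~\ref{thm:main}, because it uses deterministic lists and is tight in $t$. See Appendix~\ref{app:arbitrary}.

\begin{corollary}\label{cor:coin}
Let $k\le M/(C_0\ln M)$.
\begin{enumerate}
\item For $v=w$, the term $\rng(v)$ can be replaced by $\alpha$.
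\item For uniform $v$, $\Err_t^v=\Theta(\nu/N+\min\{1,\sqrt{m_t/N}\})$, where $\nu$ is the largest number of accounts in a ring.
\end{enumerate}
\end{corollary}

\noindent Thus, if the $M/k$ richest players hold a constant fraction of the coins, no system approximates the coin vote with vanishing error. This holds with any number of players and rounds, even if everybody is honest.

\subsection{Scenario B: A common quality}

Let $\K_{\mathrm{com}}=\{((q,\dots,q),q):q\in[-1,1]\}$. All opinions are now equally informative, and stake matters only because it limits the ring. Order the players so that $w_1\ge\dots\ge w_N$, and let $W_n=\sum_{i\ge n}w_i$.

\begin{theorem}\label{thm:common}
For every stake vector, all $\alpha,R$, all $M\ge200$ and all $k\le M/\ln M$,
\[
 \Err_1(\K_{\mathrm{com}})=\Theta\Big(\min\Big\{1,\ \min_{n\in[N]}\Big(\sqrt{\frac{m_1}{n}}+\frac\alpha{W_n}\Big)\Big\}\Big).
\]
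The upper bound is attained by $\textsc{Jury}(\lambda)$ with $\lambda_i$ proportional to $\min\{w_i,w_n\}$, for a minimizing $n$.
\end{theorem}

\begin{corollary}\label{cor:power}
Under the same assumptions:
\begin{enumerate}
\item If $\alpha\ge\sum_{i>m_1}w_i$, then $\Err_1(\K_{\mathrm{com}})=\Theta(1)$.
\item If $w_i$ is proportional to $i^{-s}$ with $s>1$, then, with constants that depend only on $s$,
\[
 \Err_1(\K_{\mathrm{com}})=\Theta\big(\min\big\{1,\ \sqrt{m_1/N}+(\alpha\,m_1^{\,s-1})^{1/(2s-1)}\big\}\big).
\]
\end{enumerate}
\end{corollary}

\noindent See Appendix~\ref{app:common} for the proofs. For $s=2$, a ring with a fraction $k/M$ of the coins already forces constant error.

\begin{remark}
A ring gains weight by splitting its coins into accounts below the cap, and the bound allows for this. Adding accounts cannot decrease the stake outside the $n-1$ richest ones. Hence $W_n$ is at least its value on the honest accounts alone, however the ring divides its coins.
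\end{remark}

\section{Summary and Future Work}

For every stake distribution and every symmetric convex opinion model, we have determined up to constants how accurately the best post can be found with limited attention and a static ring. A designer loses only a constant factor by choosing vote weights and drawing juries. Concentrated stake does harm in both scenarios. In the first it makes the coin vote impossible to approximate, and in the second it lowers the price of an attack.

Several questions remain. In general opinion models our bounds differ by $O(\sqrt{1+\ln t})$. We have not treated players who read more than a $1/\ln M$ fraction of the posts, or asymmetric models such as those in which almost every likability is minimal. Our constants are large and were not optimized. The jury system needs unpredictable public coins, and it gives no guarantee against an adversary who bribes jurors after they are drawn. Finally, players outside the ring are assumed to read and vote honestly. Designing rewards that make this rational under capped weights is a natural next step.

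\appendix
\section{Proof of Theorem~\ref{thm:main}: Optimality of weighted voting}\label{app:main}

We use four standard facts. Let $S$ be a sum of independent random variables.
\begin{itemize}
\item \emph{Bernstein}~\cite{blm}. If each term is within $B$ of its mean and $\mathrm{Var}\,S\le V$, then $\Pr[|S-\E S|>u]\le2\exp(-u^2/(2V+2Bu/3))$.
\item \emph{Hoeffding}~\cite{blm}. If the $i$-th term lies in $[-c_i,c_i]$, then $\Pr[|S-\E S|>u]\le2\exp(-u^2/(2\sum_ic_i^2))$.
\item \emph{Ville}. A nonnegative supermartingale that starts at $1$ ever exceeds $u$ with probability at most $1/u$.
\item \emph{Minimax}~\cite{sion}. If $f$ is affine in each argument and $D$ is a compact convex subset of a Euclidean space, then $\inf_{\lambda\in\mathbb R^N}\max_{y\in D}f(\lambda,y)=\max_{y\in D}\inf_{\lambda\in\mathbb R^N}f(\lambda,y)$.
\end{itemize}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
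For every $\lambda$, $\textsc{Jury}(\lambda)$ has at most $R$ rounds and attention $k$. It $(t,4\eta)$-converges, where $\eta=\bias(\lambda)+2\,\rng(\lambda)+136\sigma$.
\end{proposition}

\noindent As $y_1\le14(\log^{(R)}M+\ln t)$, we have $\sigma\le\sqrt{14m_t}\,\|\lambda\|_2$. The proposition therefore gives the upper bound of Theorem~\ref{thm:main}. We first check the schedule.

\begin{lemma}\label{lem:schedule}
The algorithm is well defined, $\rho\le R$, and $\sum_{r\le\rho}k_{i,r}\le k$. For all $r\le\rho$ we have $y_r\ge\max\{8,r\}$ and $\bar mp_r\ge y_r/8$.
\end{lemma}

\begin{proof}
The sequence $y_r$ is nondecreasing. By induction, $y_r\ge\min\{Y,\log^{(R+1-r)}M\}$ for $r\le R$. So $y_R\ge\max\{y_1,\ln M\}=Y$ and $\rho\le R$. The quotas of player $i$ telescope to at most $\lfloor U_i+k\rfloor=k$.

Since $e^y\ge8y$ for $y\ge8$, we have $y_r\ge8^r$ for $r<\rho$. Hence $y_r\ge8^{r-1}\ge r$ for $2\le r\le\rho$.

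If $\rho=1$, the only list is $[M]$. If $\rho\ge2$, then $y_1<Y=\ln M$, so $t\le e^{y_1/2}\le\sqrt M$. Also $\rho2^{\rho-1}\le8^{\rho-1}\le\ln M$, so $\rho z_\rho\le(\ln M)^2/8\le\sqrt M$. Thus
\[
 \rho t\le M/z_\rho\le n_\rho\le\dots\le n_1=M .
\]
The byes can therefore be drawn, and adding them to $L_\rho$ gives at most $2n_\rho$ posts.

In both cases $M/z_r\ge1$, so $|L_r|\le2n_r\le4M/z_r$ and $k2^{-r}/|L_r|\ge y_r/(8\bar m)$. Finally $\bar m\ge y_1\ln M\ge Y\ge y_r$, so $p_r\ge y_r/(8\bar m)$. \qed
\end{proof}

Fix a post list and a ring $A$. For $j\in L_r$, let $\xi_i$ indicate that player $i$ is shown $j$ in round $r$. Call $j$ \emph{misjudged in round $r$} if $j\in L_r$ and
\begin{equation}\label{eq:misjudged}
 \Big|\sum_i\lambda'_i\frac{\xi_i}{p_r}x_{ij}-\ip{\lambda'}{\theta_j}\Big|>45\sigma
 \quad\text{or}\quad
 \sum_{i\in A}|\lambda'_i|\Big(\frac{\xi_i}{p_r}-1\Big)>45\sigma .
\end{equation}

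\begin{lemma}\label{lem:jury}
Each $j\in[M]$ is misjudged in round $r$ with probability at most $4e^{-4y_r}$. If $j\in L_r$ is not misjudged, then $|\mathrm{sc}_r(j)-q_j|\le\eta$, however the ring votes.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial, so assume $\sigma>0$. Condition on $x$, on $U=(U_i)_i$, and on the execution up to the draw of the subsets in round $r$. If $j\in L_r$, the $\xi_i$ are then independent with means $\min\{1,k_{i,r}/|L_r|\}$. The size $|L_r|$ is deterministic. So the conditional probability of~\eqref{eq:misjudged} is a function $g_j(x,U)$, which is defined whether or not $j$ survives. The probability that $j$ is misjudged is
\[
 \E[\mathbf 1_{j\in L_r}\,g_j(x,U)]\le\E\,g_j(x,U).
\]
The quota $k_{i,r}$ depends only on $U_i$, has mean $k2^{-r}$, and equals the floor or the ceiling of its mean. As $|L_r|$ is an integer, $\E\min\{1,k_{i,r}/|L_r|\}=p_r$. Thus $\E g_j$ is the probability of~\eqref{eq:misjudged} when the $\xi_i$ are independent Bernoulli$(p_r)$ variables, independent of $x$.

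In that experiment both quantities in~\eqref{eq:misjudged} are deviations of independent sums from their means. Bernstein's inequality applies with $V=\sigma^2/(\bar mp_r)$ and $B=2\sigma/(\bar mp_r)$. By Lemma~\ref{lem:schedule}, each event has probability at most $2\exp(-2025\,\bar mp_r/62)\le2e^{-4y_r}$.

For the second claim, note that $\|\lambda-\lambda'\|_1\le\|\lambda\|_2^2\,\bar m/\sigma=\sigma$. If all votes were honest, the score would be within $\bias(\lambda)+\sigma+45\sigma$ of $q_j$. The ring changes it by at most $2\sum_{i\in A}|\lambda'_i|\xi_i/p_r\le2\,\rng(\lambda)+90\sigma$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:upper}]
Fix an ideal order of the posts. Say that a round $r<\rho$ \emph{fails} if it misjudges one of the $t$ ideally best posts or one of the posts to which it gives a bye. Say that round $\rho$ fails if it misjudges any post.

Given the scores of a round $r<\rho$, each survivor gets a bye with probability $t/n_{r+1}\le tz_{r+1}/M$. By Lemma~\ref{lem:jury}, the round fails with probability at most $4t(1+z_{r+1})e^{-4y_r}$. Here $z_{r+1}\le2^re^{y_r}/8\le e^{2y_r}/8$, so $4(1+z_{r+1})\le e^{2y_r}$. Also $t\le e^{y_r/2}/10$. The failure probability is thus at most $e^{-y_r}/10\le2^{-r}/10$. Round $\rho$ fails with probability at most $4Me^{-4y_\rho}\le4e^{-3y_\rho}\le2^{-\rho}/10$. So with probability at least $9/10$ no round fails. Assume this and fix $s\le t$.

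We claim that $L_\rho$ contains $s$ posts of ideal score at least $q_{(s)}-2\eta$. This is clear if none of the $s$ best posts is eliminated. Otherwise one of them is eliminated in some round $r$, where it scored at least $q_{(s)}-\eta$. Every survivor of that round scored at least as much. The $t$ byes of that round were not misjudged, so their ideal scores are at least $q_{(s)}-2\eta$. This proves the claim.

It follows that the $s$-th highest score in round $\rho$ is at least $q_{(s)}-3\eta$. Hence $q_{\mathcal P[s]}\ge q_{(s)}-4\eta$. \qed
\end{proof}

\subsection{Hiding posts from an arbitrary system}

Put $\gamma=1/500$, $t_0=80^4$ and $\ell=\log^{(R)}M$. Let $d\in[-\frac12,\frac12]^N$. Given a set of \emph{planted} posts, draw a matrix with independent $\pm1$ entries, where $x_{ij}$ has mean $d_i$ if $j$ is planted and mean $0$ otherwise. Run any system with $R$ rounds and attention $k$ on this matrix, with all players following the protocol.

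\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(a)] Suppose that $\|d\|_2\le\gamma\sqrt{m_1}$ and that one uniformly random post is planted. Then it is ranked first with probability at most $1/2$.
\item[(b)] Suppose that $t\ge t_0$, $\ln t\ge\ell$ and $\|d\|_2\le\gamma\sqrt{m_t}$, and that each post is planted independently with probability $\beta=t/(10M)$. Then all planted posts precede all other posts with probability at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a post $j$, all coins of the protocol, and all columns other than $j$. Players do not communicate during a round. So whether player $i$ first reads $j$ in round $r$ is determined by the entries of column $j$ read in earlier rounds. List the first reads of $j$ by round, and within a round by player. This describes the execution as a decision tree on column $j$. At any node of the tree put
\[
 I_j=\sum_id_i^2,\qquad Z_j=\prod_i(1+d_ix_{ij}),
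\]
where $i$ ranges over the entries read so far. The probability of reaching the node when $j$ is planted is $Z_j$ times the probability when it is not. Write $I_j^r$ and $Z_j^r$ for the values at the end of round $r$. Then $I_j^r$ is already determined at the end of round $r-1$. In every execution,
\begin{equation}\label{eq:budget}
 \sum_jI_j^R\le k\|d\|_2^2 .
\end{equation}

\emph{Part (a).} Let $P_j$ be the law of the execution when only $j$ is planted, and $P_0$ the law when no post is. Under $P_j$ each new factor of $Z_j$ has mean $1+d_i^2\le e^{d_i^2}$, so $Z_je^{-I_j}$ is a supermartingale. By Ville's inequality, with $P_j$-probability at least $9/10$,
\begin{equation}\label{eq:ville}
 Z_j\le10e^{I_j}\quad\text{throughout the execution.}
\end{equation}
Since $m_1\le2\ell M/k$, the right side of~\eqref{eq:budget} is at most $M\ell/125000$.

Suppose first that $\ell<600$. Then at most $M/200$ posts have $I^R_j>1$. Stop the tree just before a read that would take $I_j$ above $1$, or at a leaf if there is no such read. The event $F_j$ that $I_j^R>1$ or $j$ is ranked first is determined at the stopping node. If~\eqref{eq:ville} holds, then $Z_j\le10e$ there. Hence $P_j(F_j)\le1/10+10e\,P_0(F_j)$. The average over $j$ is at most $1/10+10e(1/200+1/M)<1/2$.

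Now suppose that $\ell\ge600$, and put $b=\ell/600\ge1$, so that $\sum_jI_j^R\le bM$. Define
\[
 B_0=0,\qquad B_r=100\cdot2^r\,b\,e^{B_{r-1}} .
\]
For $r\ge1$ we have $B_r\ge100\cdot2^rb$, and so $3B_{r+1}\le6B_re^{B_r}\le e^{3B_r}$. Moreover $3B_1=\ell$. As $\ell>1$, exponentiating $\ell$ exactly $R-1$ times gives $\ln M$. Therefore $3B_R\le\ln M$.

Suppose that~\eqref{eq:ville} holds and that $r$ is the first round with $I_j^r>B_r$. Then $Z_j^{r-1}\le10e^{B_{r-1}}$ and $I_j^r>B_r$. Both conditions are determined at the end of round $r-1$, so together they have $P_j$-probability at most $10e^{B_{r-1}}P_0(I^r_j>B_r)$. By~\eqref{eq:budget}, the average of this over $j$ is at most $10e^{B_{r-1}}b/B_r=2^{-r}/10$.

If~\eqref{eq:ville} holds and there is no such round, then $Z_j^R\le10M^{1/3}$. The $P_j$-probability that this bound holds and $j$ is ranked first is at most $10M^{1/3}P_0(j\text{ is first})$, whose average over $j$ is $10M^{-2/3}$. Altogether the planted post is first with probability at most $1/10+1/10+10M^{-2/3}$. This is below $1/2$, since here $M\ge e^{600}$.

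\emph{Part (b).} Now $m_t\le4(M/k)\ln t$, so~\eqref{eq:budget} gives $\sum_jI_j^R\le bM$ with $b=(\ln t)/80$. At most $M/10$ posts have $I_j^R>10b$. Call $j$ \emph{undecided} if $t^{-1/2}\le Z_j^R\le t^{1/2}$.

Whether or not $j$ is planted, $Z_je^{-I_j}$ and $Z_j^{-1}e^{-2I_j}$ are supermartingales. For the second, note that $1/(1+d_ix_{ij})$ has mean $1$ if $j$ is planted and mean $1/(1-d_i^2)\le e^{2d_i^2}$ if it is not. By Markov's inequality, the probability that $I_j^R\le10b$ and $j$ is not undecided is at most $2e^{20b}t^{-1/2}=2t^{-1/4}\le1/40$. So the expected number of posts that are not undecided is at most $M/8$. With probability at least $3/4$, at least $M/2$ posts are undecided.

Condition on the coins and on all entries read. This fixes the output. The likelihood of a planted set $T$ is proportional to $\prod_{j\in T}Z_j^R$. Hence posts are still planted independently, with probabilities $\beta Z_j^R/(\beta Z_j^R+1-\beta)$. An undecided post is planted with probability at least $\beta t^{-1/2}=\sqrt t/(10M)$. It is unplanted with probability at least $1/(1+\sqrt t)\ge\sqrt t/(10M)$.

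If at least $M/2$ posts are undecided, consider the first $\lfloor M/4\rfloor$ and the last $\lfloor M/4\rfloor$ of them in the output. Except with probability $2e^{-\sqrt t/50}\le1/4$, the first group contains an unplanted post and the second a planted one. So the output has all planted posts first with probability at most $1/4+1/4$. \qed
\end{proof}

\subsection{Lower bound}

Define
\[
 \omega=\max\Big\{q:\ (u+a,q)\in\K,\ \|u\|_2\le\sqrt{m_1},\ \sum_iw_i|a_i|\le\alpha\Big\}.
\]

\begin{proposition}\label{prop:lower}
$\Err_1(\K)\ge\gamma\omega\ge\gamma\Phi(m_1)$.
\end{proposition}

\noindent Since $\Err_t(\K)\ge\Err_1(\K)$, this completes the proof of Theorem~\ref{thm:main}.

\begin{proof}
Let $D$ be the compact convex set of tuples $(\theta,q,u,a)$ with $(\theta,q)\in\K$, $\|u\|_2\le\sqrt{m_1}$ and $\sum_iw_i|a_i|\le\alpha$. By the symmetry of $\K$,
\[
 \max_D\big(q+\ip\lambda{u+a-\theta}\big)=\bias(\lambda)+\sqrt{m_1}\,\|\lambda\|_2+\alpha\max_i\frac{|\lambda_i|}{w_i}.
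\]
The last term is at least $\rng(\lambda)$, so the infimum over $\lambda$ is at least $\Phi(m_1)$. For a fixed point of $D$, the infimum of $q+\ip\lambda{u+a-\theta}$ is $q$ if $\theta=u+a$ and $-\infty$ otherwise. The minimax theorem gives $\omega\ge\Phi(m_1)$.

Take $u,a$ that attain $\omega$, and let $\theta=u+a$. Move each $u_i$ to the nearest point of the interval between $0$ and $\theta_i$, and reset $a_i=\theta_i-u_i$. This increases neither $|u_i|$ nor $|a_i|$. We may therefore assume that $|u_i|+|a_i|=|\theta_i|\le1$.

Choose a post $J$ uniformly. Give it the pair $(\gamma\theta,\gamma\omega)$ and give every other post the pair $(0,0)$. Both lie in $\K$. Let all likabilities be independent $\pm1$ variables with these means. Independently, put each player $i$ in a set $A$ with probability
\[
 \pi_i=\frac{\gamma|a_i|}{1+\gamma|\theta_i|}.
\]
The expected stake of $A$ is at most $\gamma\alpha$, so $A$ is a ring with probability at least $1-\gamma$. Each member of $A$ replaces $x_{iJ}$ by $-\mathrm{sign}(\theta_i)$ and follows the protocol on the modified row.

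If the system $(1,\varepsilon)$-converges with $\varepsilon<\gamma\omega$, it ranks $J$ first with probability at least $\frac9{10}(1-\gamma)>\frac12$. On the other hand, given $J$, the modified matrix has independent $\pm1$ entries. Those outside column $J$ have mean $0$, and entry $(i,J)$ has mean
\[
 \mathrm{sign}(\theta_i)\big((1-\pi_i)\gamma|\theta_i|-\pi_i\big)=\mathrm{sign}(\theta_i)\,\gamma(|\theta_i|-|a_i|)=\gamma u_i .
\]
This contradicts Lemma~\ref{lem:hide}(a) with $d=\gamma u$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:arbitrary}: Arbitrary likabilities}\label{app:arbitrary}

\begin{proof}
Deterministic matrices are post lists for $\K=\{(\theta,\ip v\theta):\theta\in[-1,1]^N\}$. The stated $\lambda$ has $\bias(\lambda)=\sum_{i\le m_t}v_i$ and $\rng(\lambda)\le\rng(v)$. Proposition~\ref{prop:upper} gives the upper bound.

For the lower bound, put $v_i=0$ for $i>N$, and let $v_{>n}$ be $v$ with its first $n$ entries set to zero. Define
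\[
 \kappa(n)=\max\{\ip vd:\ \|d\|_\infty\le1,\ \|d\|_2\le\sqrt n\}.
\]
This function is nondecreasing, and scaling $d$ shows that $\kappa(cn)\le\sqrt c\,\kappa(n)$ for $c\ge1$. For integers $n\ge1$,
\begin{equation}\label{eq:holmstedt}
 \sum_{i\le n}v_i\le\kappa(n)\qquad\text{and}\qquad\sqrt n\,\|v_{>n}\|_2\le\kappa(n).
\end{equation}
The first inequality is clear. For the second, assume $v_{>n}\ne0$ and try $d=\sqrt n\,v_{>n}/\|v_{>n}\|_2$. If it is feasible we are done. If not, then $\|v_{>n}\|_2<\sqrt n\,v_{n+1}$, so $\sqrt n\,\|v_{>n}\|_2<nv_{n+1}\le\sum_{i\le n}v_i$.

By~\eqref{eq:holmstedt} it suffices to show that $\Err^v_t\ge\rng(v)$ and $\Err^v_t=\Omega(\kappa(m_t))$.

\emph{Step 1: the ring.} Take a ring that attains $\rng(v)$. Its members have likability $1$ for a uniformly random post $J$, and all other likabilities are $0$. The members act as if their rows were zero. The output is independent of $J$, so $J$ is first with probability $1/M$. Hence $\Err_t^v\ge\rng(v)$.

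\emph{Step 2: the heaviest players.} Let $n_0=\lfloor M/(4k)\rfloor$ and $h=\sum_{i\le n_0}v_i$. The first $n_0$ players have likability $1$ for a uniformly random post $J$, and all other likabilities are $0$. Fix the coins. On the zero matrix these players together read at most $M/4$ posts. If $J$ is not among them, the execution is the same as on the zero matrix. So $J$ is first with probability at most $1/4+1/M$, and $\Err_t^v\ge h$.

\emph{Step 3: the other players.} If $t\ge t_0$ and $\ln t\ge\ell$, let $m=m_t$ and plant posts as in Lemma~\ref{lem:hide}(b). Otherwise let $m=m_1$ and plant one post as in Lemma~\ref{lem:hide}(a). In both cases $m_t\le19m$, so it suffices to bound the error in terms of $\kappa=\kappa(m)$. By Step 2 we may assume $h\le\kappa/2$.

Take a vector that attains $\kappa$, set its first $n_0$ entries to zero and multiply it by $\gamma$. The resulting $d$ satisfies the hypothesis of Lemma~\ref{lem:hide}, and $\ip vd\ge\gamma(\kappa-h)\ge\gamma\kappa/2$. Draw the matrix of that lemma and replace its first $n_0$ rows by zeros. The lemma still applies, because the players could make this replacement themselves.

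The ideal score $\sum_iv_ix_{ij}$ has mean $\ip vd$ for a planted post and mean $0$ for any other. By Hoeffding's inequality, with probability at least $19/20$ all $M$ scores are within
\[
 \Delta=\sqrt{2\ln(40M)}\,\|v_{>n_0}\|_2\le\kappa\sqrt{2\ln(40M)/n_0}
\]
of their means. Here we used~\eqref{eq:holmstedt} and $n_0\le m$. Since $n_0\ge(C_0/8)\ln M$, we have $\Delta\le\kappa\sqrt{32/C_0}$, which is at most $\gamma\kappa/8$ for a large enough $C_0$. On this event every planted post beats every unplanted post by at least $\gamma\kappa/4$. By Markov's inequality, at most $t$ posts are planted with probability at least $9/10$.

Suppose that a system $(t,\varepsilon)$-converges on every deterministic matrix, with $\varepsilon<\gamma\kappa/4$. With probability at least $3/4$, its guarantee and the two events above all hold. Then all planted posts precede all others. Indeed, let $s$ be the position of the first unplanted post. If a planted post came later, there would be at least $s$ planted posts. We would then have $s\le t$ and $q_{(s)}\ge q_{\mathcal P[s]}+\gamma\kappa/4$, against the guarantee. This contradicts Lemma~\ref{lem:hide}, so $\Err^v_t\ge\gamma\kappa/4$. \qed
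\end{proof}

\begin{proof}[of Corollary~\ref{cor:coin}]
For $v=w$, adding accounts to a ring until no further one fits shows that $\alpha-w_1\le\rng(w)\le\alpha$. The term $w_1$ is absorbed by $\sum_{i\le m_t}w_i$. For uniform $v$ we have $\rng(v)=\nu/N$. The other two terms sum to $1$ if $m_t\ge N$, and otherwise to $(m_t+\sqrt{m_t(N-m_t)})/N=\Theta(\sqrt{m_t/N})$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:common}: Capped stake}\label{app:common}

\begin{proof}
Fix $n$, and let $S=\sum_i\min\{w_i,w_n\}$ and $\lambda_i=\min\{w_i,w_n\}/S$. Then $S\ge nw_n$ and $S\ge W_n$. The weights sum to $1$, so $\bias(\lambda)=0$ and $\|\lambda\|_2^2\le\max_i\lambda_i\le1/n$. Also $\rng(\lambda)\le\alpha/S\le\alpha/W_n$. No ordering has error above $2$, so Proposition~\ref{prop:upper} gives the upper bound.

For the lower bound, let $2\varepsilon$ be the expression inside $\Theta(\cdot)$, and let $n=\lfloor m_1/\varepsilon^2\rfloor+1$. Put $(u_i,a_i)=(\varepsilon,0)$ for $i<n$ and $(u_i,a_i)=(0,\varepsilon)$ for $i\ge n$. Then $(u+a,\varepsilon)\in\K_{\mathrm{com}}$ and $\|u\|_2^2\le m_1$. If $n>N$, then $a=0$. If $n\le N$, then $\sqrt{m_1/n}<\varepsilon$, and the definition of $\varepsilon$ forces $\alpha/W_n\ge\varepsilon$. In both cases $\sum_iw_i|a_i|\le\alpha$. So $\omega\ge\varepsilon$, and Proposition~\ref{prop:lower} applies. \qed
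\end{proof}

\begin{proof}[of Corollary~\ref{cor:power}]
In the first statement, $\sqrt{m_1/n}\ge1$ for $n\le m_1$, and $\alpha/W_n\ge1$ for $n>m_1$.

In the second, $W_n=O(n^{1-s})$ for all $n$, and $W_n=\Omega(n^{1-s})$ for $n\le\lceil N/2\rceil$. The decreasing function $\sqrt{m_1/n}$ meets the increasing function $\alpha n^{s-1}$ at $n^*=(\sqrt{m_1}/\alpha)^{2/(2s-1)}\ge1$, where both equal $(\alpha m_1^{s-1})^{1/(2s-1)}$. (For $\alpha=0$ read $n^*=\infty$.) Together with $n\le N$, this gives the lower bound. The choice $n=\lceil\min\{n^*,N/2\}\rceil$ gives the upper bound. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{agarwal} Agarwal, A., Agarwal, S., Assadi, S., Khanna, S.: Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In: COLT (2017)
\bibitem{askalidis} Askalidis, G., Stoddard, G.: A theoretical analysis of crowdsourced content curation. In: Workshop on Social Computing and User Generated Content (2013)
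\bibitem{bennett} Bennett, A., Vander Vos, P., Belenkiy, M., Le, D.V.: Concave is the new linear: Sybil attacks collapse anti-plutocratic DAO voting. arXiv:2605.18990 (2026)
\bibitem{blm} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
\bibitem{chaudhuri} Chaudhuri, S., Li, J., Courtade, T.A.: Robust estimation under heterogeneous corruption rates. Preprint (2025)
\bibitem{christiano} Christiano, P.: Collaborative prediction with expert advice. arXiv:1603.06265 (2016)
\bibitem{donoho} Donoho, D.L.: Statistical estimation and optimal recovery. Annals of Statistics 22 (1994)
\bibitem{evendar} Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7 (2006)
\bibitem{fait} Ga\v{z}i, P., Kiayias, A., Russell, A.: Fait accompli committee selection: Improving the size-security tradeoff of stake-based committees. In: ACM CCS (2023)
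\bibitem{ghosh} Ghosh, A., McAfee, P.: Incentivizing high-quality user-generated content. In: WWW (2011)
\bibitem{holmstedt} Holmstedt, T.: Interpolation of quasi-normed spaces. Mathematica Scandinavica 26 (1970)
\bibitem{horvitz} Horvitz, D.G., Thompson, D.J.: A generalization of sampling without replacement from a finite universe. JASA 47 (1952)
\bibitem{huber} Huber, P.J.: A robust version of the probability ratio test. Annals of Mathematical Statistics 36 (1965)
\bibitem{jin} Jin, T., Shi, J., Xiao, X., Chen, E.: Efficient pure exploration in adaptive round model. In: NeurIPS (2019)
\bibitem{juditsky} Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Annals of Statistics 37 (2009)
\bibitem{kalyan} Kalyanakrishnan, S., Tewari, A., Auer, P., Stone, P.: PAC subset selection in stochastic multi-armed bandits. In: ICML (2012)
\bibitem{steem} Kiayias, A., Livshits, B., Monteoliva Mosteiro, A., Thyfronitis Litos, O.S.: A puff of Steem: Security analysis of decentralized content curation. arXiv:1810.01719 (2018)
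\bibitem{mannor} Mannor, S., Tsitsiklis, J.N.: The sample complexity of exploration in the multi-armed bandit problem. JMLR 5 (2004)
\bibitem{montgomery} Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proceedings of the AMS 109 (1990)
\bibitem{portnoy} Portnoy, A., Tirosh, Y., Hendler, D.: Towards federated learning with Byzantine-robust client weighting. Applied Sciences 12 (2022)
\bibitem{sion} Sion, M.: On general minimax theorems. Pacific Journal of Mathematics 8 (1958)
\bibitem{svc} Steinhardt, J., Valiant, G., Charikar, M.: Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In: NIPS (2016). arXiv:1606.05374
\bibitem{strnad} Strnad, J.: Delegation and participation in decentralized governance: An epistemic view. arXiv:2505.04136 (2025)
\end{thebibliography}
\end{document}
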